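\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\trn}{\mathrm{tr}}
\newcommand{\tst}{\mathrm{te}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\sT}{\Theta^*}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\rank}{rank}
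\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Combinatorial Extrapolation via Weight Decay, Provably}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns combinatorial distribution shift. A bilinear predictor $\langle f(x),g(y)\rangle$ is trained on pairs in which $x$ or $y$ belongs to an \emph{anchor} set, and is tested on pairs in which neither does. Existing guarantees for gradually decaying spectra either assume that the trained model happens to be well conditioned, or add a second stage that samples from the anchor block. We determine when ordinary training is enough. First, for a depth-$L$ linear factorization with weight decay, we find a sharp threshold in the covariance shift $\kappa$. If $\kappa>2^L$, training can fail even without noise. If $\kappa\le 2^Le^{-8/L}$, the total error of every global minimizer is at most a constant times its error on the observed blocks, whatever the dimension, rank and spectrum. Away from the threshold the best constant has order $(\kappa^{-1/L}-\frac12)^{-L}$, which is polynomial in $\kappa$ at logarithmic depth. Next, we consider general function classes with hidden anchors. When the training marginals are dominated by the anchors, a single stage of regularized least squares extrapolates with no conditioning hypothesis, and a selection rule attains the optimal in-distribution rate from labeled data alone. Without this domination, no learner that sees only the training distribution can extrapolate, even under all the standing assumptions of \citet{sgz}.
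\end{abstract}

\section{Introduction}\label{sec:intro}

Many predictors embed two inputs separately and return the inner product of the embeddings: a user and an item, an image and a caption, a patient and a treatment. Such a model can score combinations that never occur in training. Whether those scores are correct is the problem of \emph{combinatorial extrapolation}.

\citet{sgz} formalized the problem. The training distribution covers every pair in which at least one input is an anchor, and every direction of the true embedding is already present among the anchors, up to a factor $\kappa$ in variance. They proved two results for embeddings whose covariance eigenvalues decay like $i^{-(1+\alpha)}$. A single stage of empirical risk minimization (ERM) extrapolates if $\alpha>3$ and if its output turns out to be well conditioned, which nothing in the training procedure ensures. A double-stage procedure enforces the conditioning and handles all $\alpha>0$, but it draws unlabeled samples from the anchor block, so someone must know where that block is. This leaves the following question open:
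\begin{center}
\emph{Can a single stage of training extrapolate without being told the anchors?}
\end{center}

We answer it with an idea from few-shot learning. \citet{du} showed that under covariance dominance and task coverage, a capacity-controlled representation that fits the source tasks must also serve the target task, and that a weight norm can supply the capacity control in place of a dimension constraint. View each $y$ as a task and the anchor values of $y$ as source tasks. The assumption on $x$ then plays the role of their covariance dominance, and the assumption on $y$ that of their task coverage. This suggests that weight decay alone might produce extrapolation. The two-layer weight decay of \citet{du} fails here, because inputs and tasks shift together. It works once the factorization is deep enough.

First, we study depth-$L$ linear factorizations. The critical shift is $(1-O(1/L))\,2^L$, so each added layer about doubles the shift that can be tolerated. Below the threshold, every global minimizer has total squared error at most $\cA$ times its squared error on the observed blocks, where $\cA$ depends only on $\kappa$ and $L$. We determine $\cA$ up to a constant factor away from the threshold. At depth about $1.61\log_2\kappa$ it is $O(\kappa^{4.41})$. With noisy entries this gives, up to a polynomial in $\kappa$, the rate available when the whole matrix is observed.

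Second, we study an arbitrary finite class $\cH$, with anchors hidden from the learner. For embeddings of dimension $k$, single-stage ERM with the same penalty has test risk $\tilde O(k^{L}\log|\cH|/n)$ for fixed shift constants. A selection rule removes the factor $k^L$ and attains the optimal rate with no restriction on the dimension. Both results hold under a two-sided coverage condition that \citet{sgz} mention but do not require. We prove that if this condition is dropped, no method based on the training distribution alone can succeed. In their full generality, therefore, some side information such as their anchor samples is necessary.

The main technical ingredient is a lower bound on the weight norm needed to add one direction that the anchors do not support (Claim~\ref{claim:one}). It holds regardless of the other singular values. We can therefore examine the error on the unseen block one singular direction at a time, and no spectral gap is needed.

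\paragraph{Organization.} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:setup} defines the problem. Four settings follow:
\begin{itemize}
\item Section~\ref{sec:linear} gives the depth threshold for linear factorizations.
\item Section~\ref{sec:low} treats single-stage ERM over general low-dimensional embeddings.
\item Section~\ref{sec:high} gives the optimal rate for embeddings of any dimension.
\item Section~\ref{sec:imp} proves the impossibility result.
\end{itemize}
Section~\ref{sec:con} concludes. The key claim is proved in the main text and the remaining proofs are in the appendices.

\section{Related Work}\label{sec:rel}

The closest work is \citet{sgz}, described above. Bilinear extrapolation also underlies the transductive method of \citet{netanyahu} and its recent applications \citep{ousherovitch,jung}. The risk bounds of \citet{netanyahu} and \citet{ousherovitch} deteriorate with the smallest relevant singular value of the anchor block.

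For finite domains the problem is to complete a missing block of a matrix. \citet{cai}, \citet{shah} and \citet{agarwal} use estimators built around an inverse of the anchor block, under conditions on its singular values or on a spectral gap. \citet{athey} and \citet{capponi} analyze nuclear norm methods for such patterns, and \citet{cai} already observed that nuclear norm minimization can fail on them. \citet{chen} treat arbitrary patterns for additive and rank-one matrices.

Weight decay in a depth-$L$ linear network is known to induce the Schatten-$2/L$ penalty; see, e.g., \citet{dai}. The bias of deep factorizations toward low rank was studied by \citet{arora} and by \citet{razin}, whose main example also has one missing entry. Recovery with Schatten penalties has been analyzed through restricted isometry and null space conditions \citep{rohde,oymak,yue}. Those conditions fail here, since a missing block hides matrices of rank one. To our knowledge, the depth threshold and the spectrum-free error bound are new.

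Our proof writes the Schatten penalty as a mixture of the log-determinant penalties of \citet{fazel}. The rule in Section~\ref{sec:high} is a pairwise tournament in the tradition of \citet{devroye} and \citet{xie}, with a comparison based on the task coverage idea of \citet{du}.

\section{Notation and Setup}\label{sec:setup}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(\cdot)$ for singular values in decreasing order, and $\be_i$ for standard basis vectors. For an orthogonal projection $P$, let $P^\perp=I-P$. The symbol $\lesssim$ hides universal constants, and $\log_+=\max\{\log,0\}$. Inequalities between measures hold on every measurable set.

Throughout, $L\ge2$ is the depth, $p=2/L$, and $\|\Theta\|_p^p=\sum_i\sigma_i(\Theta)^p$. We use the standard inequalities
\begin{equation}\label{eq:schatten}
\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p,\qquad \|A\|_F^p\le\|A\|_p^p\le\rank(A)^{1-1/L}\|A\|_F^p .
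\end{equation}
The first is Rotfel'd's inequality \citep[see][]{thompson}. When all inner dimensions are at least $\rank(\Theta)$, we also have \citep{dai}
\begin{equation}\label{eq:var}
\min_{W_1\cdots W_L=\Theta}\ \frac1L\sum_{l=1}^L\|W_l\|_F^2=\|\Theta\|_p^p .
\end{equation}
Two quantities measure the distance to the threshold:
\[
\gamma_L(\kappa)=\kappa^{-1/L}-\tfrac12,\qquad \bar\gamma_L(\kappa)=\gamma_L(\kappa)-4/L^2 .
\]
Note that $\gamma_L(\kappa)>0$ exactly when $\kappa<2^L$, and that $\bar\gamma_L(\kappa)>0$ whenever $\kappa\le2^Le^{-8/L}$.

\textbf{Problem Setup.} Inputs $(x,y)\in\sX\times\sY$ follow $D_\trn$ in training and $D_\tst$ in testing. In both cases the label $z\in[-1,1]$ has conditional mean $h^*(x,y)$. The excess risks are
\[
R_\trn(h)=\E_{D_\trn}(h-h^*)^2,\qquad R_\tst(h)=\E_{D_\tst}(h-h^*)^2 .
\]
Let $\mu$ and $\nu$ be the marginals of $D_\trn$. The learner has $2n$ independent labeled training examples and a finite class $\cH$ of functions with values in $[-1,1]$. Its average squared loss on the examples is $\hat\cL(h)$.

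\textbf{Data assumption.} There are anchor sets $\sX_1\subseteq\sX$ and $\sY_1\subseteq\sY$, unknown to the learner. We call $\Omega=(\sX_1\times\sY)\cup(\sX\times\sY_1)$ the \emph{cross}.

\begin{assumption}[coverage]\label{as:cov}
For some $c_\trn,c_\tst\ge1$, we have $(\mu\otimes\nu)|_\Omega\le c_\trn D_\trn$ and $D_\tst\le c_\tst\,\mu\otimes\nu$.
\end{assumption}

\begin{assumption}[covariance dominance]\label{as:dom}
The class $\cH$ contains a function $h_\circ=\langle f_\circ,g_\circ\rangle$, where $f_\circ,g_\circ$ map into the unit ball of a separable Hilbert space and, for some $\kappa\ge1$,
\[
\E_\mu[f_\circ f_\circ^\top]\preceq\kappa\,\E_\mu[f_\circ f_\circ^\top\mathbf 1_{\sX_1}],\qquad
\E_\nu[g_\circ g_\circ^\top]\preceq\kappa\,\E_\nu[g_\circ g_\circ^\top\mathbf 1_{\sY_1}].
\]
Its approximation error is $\varepsilon_\circ=R_\trn(h_\circ)+\E_{\mu\otimes\nu}(h_\circ-h^*)^2$.
\end{assumption}

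The test distribution may lie entirely outside the support of $D_\trn$. Assumption~\ref{as:dom} says that the anchors carry at least a $1/\kappa$ share of the energy of every feature. For example, they may be a representative $1/\kappa$ fraction of the population. Section~\ref{sec:imp} relates these assumptions to those of \citet{sgz}.

\section{Deep Linear Representations}\label{sec:linear}

In this section the predictor is a matrix $\Theta\in\R^{d_1\times d_2}$. Let $P$ and $Q$ be orthogonal projections on $\R^{d_1}$ and $\R^{d_2}$, and put
\[
\Pi\Theta=\Theta-P^\perp\Theta Q^\perp .
\]
In matrix completion, $P$ and $Q$ select the anchor rows and columns, and $\Pi$ keeps the entries in the cross. For a model $\phi(x)^\top\Theta\psi(y)$ on fixed features, $P$ and $Q$ project onto the spans of the anchor features. The matrix form of covariance dominance is as follows.

\begin{definition}[anchored matrix]
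A matrix $\Theta$ is $\kappa$-anchored if $\Theta^\top\Theta\preceq\kappa\,\Theta^\top P\Theta$ and $\Theta\Theta^\top\preceq\kappa\,\Theta Q\Theta^\top$.
\end{definition}

Let $\cL:\R^{d_1\times d_2}\to\R\cup\{\infty\}$ be any loss that depends on $\Theta$ only through $\Pi\Theta$ and is not identically infinite. Every empirical loss on examples from the cross qualifies, as does an interpolation constraint. We train a factorization with inner dimensions at least $\min\{d_1,d_2\}$:
\begin{equation}\label{eq:wd}
(\hat W_1,\dots,\hat W_L)\in\argmin_{W_1,\dots,W_L}\ \cL(W_1\cdots W_L)+\frac\lambda L\sum_{l=1}^L\|W_l\|_F^2,\qquad \hT=\hat W_1\cdots\hat W_L .
\end{equation}

\begin{theorem}[main theorem for deep linear representations]\label{thm:main}
Let $\sT$ be $\kappa$-anchored, $L\ge4$ and $\bar\gamma_L(\kappa)>0$. For every $\lambda>0$, every global minimizer of \eqref{eq:wd} satisfies
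\[
\|\hT-\sT\|_F^2\le\cA\,\|\Pi(\hT-\sT)\|_F^2,\qquad \cA=1+2\,\bar\gamma_L(\kappa)^{-L}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof. The bound is deterministic, and $\sT$ may have full rank and arbitrary singular values. Taking $L=\max\{8,\lceil1.61\log_2\kappa\rceil\}$ gives $\gamma_L(\kappa)\ge0.15$, and hence $\cA\lesssim0.15^{-L}\lesssim\kappa^{4.41}$. The next theorem shows that the threshold and the factor are both essentially exact.

\begin{theorem}[lower bounds]\label{thm:lower}
For each $\kappa\ge1$ there is a $\kappa$-anchored $\sT\in\R^{3\times3}$ of rank one and unit norm with the following properties.
\begin{enumerate}
\item[(a)] Let $\kappa>2^L$ and $\cL(\Theta)=\|\Pi(\Theta-\sT)\|_F^2$. For every $\lambda>0$, every global minimizer of \eqref{eq:wd} has $\|\Pi(\hT-\sT)\|_F^2\le\lambda$ but $\|\hT-\sT\|_F\ge1-\sqrt{2^L/\kappa}$.
\item[(b)] Let $\kappa<2^L$ and $L\ge7$. There is an interpolation constraint $\cL$ for which global minimizers exist, and all of them satisfy
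\[
\|\hT-\sT\|_F^2\ge\tfrac1{144}\,\gamma_L(\kappa)^{2-L}\,\|\Pi(\hT-\sT)\|_F^2>0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For large $L$ with $L\ge1.1\log_2\kappa$, the quantity $\gamma_L(\kappa)$ is bounded away from zero, so the two theorems agree up to a universal constant. The worst-case factor is then $\Theta\big((\kappa^{-1/L}-\frac12)^{-L}\big)$. In particular it is $\Omega(2^L)$, so excessive depth also hurts. The appropriate depth is of order $\log\kappa$.

\begin{corollary}[noisy block completion]\label{cor:noise}
In the setting of Theorem~\ref{thm:main}, suppose we observe $Y=\Pi\sT+Z$, where $Z=\Pi Z$ and $\|Z\|\le\zeta$ for some $\zeta>0$. Take $\cL(\Theta)=\|\Pi\Theta-Y\|_F^2$ and $\lambda=2\zeta(32\cA\zeta)^{1-p}$. Then
\[
\|\hT-\sT\|_F^2\le\min_{r\ge0}\Big\{256\,\cA^2\,r\zeta^2+3\cA\sum_{i>r}\sigma_i(\sT)^2\Big\}.
\]
\end{corollary}

Independent $\mathcal N(0,\sigma^2)$ noise on the observed entries allows $\zeta\lesssim\sigma\sqrt{d_1+d_2}$ with high probability. Up to a polynomial in $\kappa$, the bound is then the oracle rate of singular value thresholding on a fully observed matrix. It requires no eigengap and no lower bound on the signal.

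\begin{remark}[additional observations]
Theorem~\ref{thm:main} requires that the loss ignore the missing block. Exact recovery does not. By Claim~\ref{claim:add}, $\sT$ is the unique matrix of least weight norm that agrees with it on the cross, and hence on any larger set of entries. Sections~\ref{sec:low} and~\ref{sec:high} allow noisy examples outside the cross.
\end{remark}

To see where $2^L$ comes from, take a rank-one truth of cost $1$. Changing the missing block can turn it into a matrix with two singular values equal to $\kappa^{-1/2}$, of cost $2\kappa^{-1/L}$. The change in cost is $2\gamma_L(\kappa)$. The following claim shows that this example is nearly the worst case among all matrices.

\begin{claim}[cost of one unsupported direction]\label{claim:one}
Let $L\ge4$, $\kappa\ge1$ and $\theta,\eta\ge0$. Let $X$ be any matrix and $u,v$ unit vectors. Suppose vectors $w,w'$ of norm at most one satisfy
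\[
\langle w,u\rangle=\langle w',v\rangle=\kappa^{-1/2},\qquad\|X^\top w\|\le\eta,\qquad\|Xw'\|\le\eta .
\]
Then $\|X+\theta uv^\top\|_p^p-\|X\|_p^p\ge2\bar\gamma_L(\kappa)\,\theta^p-2\eta^p$.
\end{claim}

\begin{proof}
Fix a scale $s>0$. Put $t=\theta/s$ and $\Phi_s(X)=\log\det(I+X^\top X/s^2)$. With $R=(I+XX^\top/s^2)^{-1}$ and $R'=(I+X^\top X/s^2)^{-1}$, we have
\[
H=\begin{pmatrix}I&X/s\\-X^\top/s&I\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}R&-RX/s\\X^\top R/s&R'\end{pmatrix},\qquad \log\det H=\Phi_s(X).
\]
Let $a=u^\top Ru$, $a'=v^\top R'v$ and $b=u^\top RXv/s$. Adding $\theta uv^\top$ to $X$ is a rank-two update of $H$. The matrix determinant lemma gives
\[
e^{\Phi_s(X+\theta uv^\top)-\Phi_s(X)}
=\det\left[I_2+\begin{pmatrix}a&-b\\b&a'\end{pmatrix}\begin{pmatrix}0&t\\-t&0\end{pmatrix}\right]
=(1+tb)^2+t^2aa'=|1-\mathrm it\xi|^2,
\]
where $\xi=m+\mathrm ib$ and $m=\sqrt{aa'}$. We bound this modulus in two ways.

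Since $X^\top RX/s^2=I-R'$, Cauchy--Schwarz gives $b^2\le a(1-a')$. Using $RX=XR'$, we likewise get $b^2\le a'(1-a)$. Hence $b^2\le\min\{a,a'\}-m^2\le m-m^2$, which says that $|\xi-\frac12|\le\frac12$. Writing $q=\sqrt{1+t^2/4}+t/2$, we obtain
\[
|1-\mathrm it\xi|\ge|1-\mathrm it/2|-t/2=1/q .
\]

Next, Cauchy--Schwarz gives $a\ge\langle u,w\rangle^2/(w^\top R^{-1}w)\ge\kappa^{-1}(1+\eta^2/s^2)^{-1}$. The same bound holds for $a'$, and so for $m$. As $q\ge t$,
\[
|1-\mathrm it\xi|\ge tm\ge\frac1q\cdot\frac{\theta^2/(\kappa s^2)}{1+\eta^2/s^2}.
\]

Combining the two bounds and using $\log q=\arsinh(t/2)$, we find
\[
\Phi_s(X+\theta uv^\top)-\Phi_s(X)\ge2\log_+\frac{\theta^2}{\kappa s^2}-2\log\Big(1+\frac{\eta^2}{s^2}\Big)-2\arsinh\frac\theta{2s}.
\]
Integrate over $s$ against the measure in Lemma~\ref{lem:int}. The left side becomes $\|X+\theta uv^\top\|_p^p-\|X\|_p^p$, and the right side becomes $2S_L\kappa^{-1/L}\theta^p-2\eta^p-G_L\theta^p$. The same lemma gives $S_L\kappa^{-1/L}-G_L/2\ge\bar\gamma_L(\kappa)$.
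\end{proof}

\section{General Low-Dimensional Representations}\label{sec:low}

We return to the setting of Section~\ref{sec:setup}, where the embeddings are nonlinear and the anchors are hidden. Form a grid from the $x$'s of the first $n$ examples and the $y$'s of the last $n$. For a function $h$, let
\[
M_h=\tfrac1n\big[h(x_i,y_{n+j})\big]_{i,j\le n}.
\]
Suppose each $h\in\cH$ is an inner product of embeddings in $\R^k$. We run one stage of regularized least squares:
\begin{equation}\label{eq:erm}
\hat h\in\argmin_{h\in\cH}\ \hat\cL(h)+\lambda\|M_h\|_p^p .
\end{equation}
By \eqref{eq:var}, the penalty is the least cost of writing $h$ on the grid as $f(x)^\top W_2\cdots W_{L-1}g(y)$, with weight decay on the linear layers and a mean-square penalty on the outputs of $f$ and $g$.

In this section and the next, fix $\delta\in(0,\frac12)$ and a number
\begin{equation}\label{eq:eps}
\varepsilon\ge\varepsilon_\circ+\frac{\kappa\log(n|\cH|/\delta)}n .
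\end{equation}

\begin{theorem}[main theorem for single-stage ERM]\label{thm:erm}
Let Assumptions~\ref{as:cov} and~\ref{as:dom} hold with $f_\circ,g_\circ$ taking values in $\R^k$. Let $L\ge4$, $\bar\gamma=\bar\gamma_L(2\kappa)>0$ and $\lambda=c_\trn^{-1/L}(\varepsilon/4k)^{1-1/L}$. For a universal constant $C$, with probability at least $1-\delta$ every solution of \eqref{eq:erm} satisfies
\[
R_\tst(\hat h)\le(Ck/\bar\gamma)^{L}\,c_\tst c_\trn\,\varepsilon .
\]
\end{theorem}

Appendix~\ref{app:general} gives the proof. Unlike the single-stage theorem of \citet{sgz}, this result makes no hypothesis about the trained model and involves no singular value of the truth. For fixed shift constants the loss is polynomial in $k$. Under exponential spectral decay one can take $k=O(\log n)$, so the loss is polylogarithmic in $n$. Under slow polynomial decay the factor $k^L$ can outweigh the decrease of $\varepsilon_\circ$. The next section covers that case.

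\section{General High-Dimensional Representations}\label{sec:high}

We now drop the restriction on the dimension. Any hypothesis that fits the data is nearly correct on the anchor tasks, and the anchor tasks cover all the true tasks. So the truth can be rebuilt, with bounded coefficients, from \emph{every} hypothesis that fits the data. We select a hypothesis that has this property. With $C_1$ the universal constant of Claim~\ref{claim:event}, define
\begin{equation}\label{eq:select}
V=\Big\{h\in\cH:\hat\cL(h)\le\min_{\cH}\hat\cL+C_1\varepsilon\Big\},\qquad
\hat h\in\argmin_{h\in V}\ \max_{\tilde h\in V}\ \min_{\|B\|^2\le2\kappa}\|M_{\tilde h}B-M_h\|_F .
\end{equation}

\begin{theorem}[main theorem for high-dimensional representations]\label{thm:select}
Under Assumptions~\ref{as:cov} and~\ref{as:dom}, with probability at least $1-\delta$ the output of \eqref{eq:select} satisfies
\[
R_\tst(\hat h)\lesssim\kappa^2c_\tst c_\trn\,\varepsilon .
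\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. For fixed shift constants, the test risk has order $\varepsilon_\circ+\log(n|\cH|/\delta)/n$. Ordinary bounded regression is the special case $g_\circ\equiv1$, $\sX_1=\sX$, $\sY_1=\sY$, where $\log|\cH|/n$ is the minimax rate over finite classes. The bound is therefore optimal up to the additive term $(\log n)/n$, and knowledge of the anchors could not improve it further. Each inner problem in \eqref{eq:select} is convex, but the rule enumerates pairs of hypotheses.

\section{Training Distributions with One-Sided Coverage}\label{sec:imp}

The standing assumptions of \citet{sgz}, normalized to unit bounds, are the following.
\begin{enumerate}
\item[(S1)] $h^*=\langle f^*,g^*\rangle$. There are distributions $\mu_1,\mu_2,\nu_1,\nu_2$ with $\mu_i\otimes\nu_j\le\kappa_{\rm trn}D_\trn$ for $(i,j)\ne(2,2)$ and $D_\tst\le\kappa_{\rm tst}\sum_{i,j}\mu_i\otimes\nu_j$.
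\item[(S2)] $\E_{\mu_1}f^*f^{*\top}=\E_{\nu_1}g^*g^{*\top}=\Sigma$ is trace class, with polynomially or exponentially decaying eigenvalues $\sigma_i$. Both $\E_{\mu_2}f^*f^{*\top}$ and $\E_{\nu_2}g^*g^{*\top}$ are $\preceq\kappa_{\rm cov}\Sigma$.
\item[(S3)] For each $k\ge1$, the truncation $h_k^*$ of $h^*$ to the top $k$ eigenvectors of $\Sigma$ satisfies $R_\trn(h_k^*)\le\kappa_{\rm apx}\sum_{i>k}\sigma_i^2$.
\item[(S4)] For each $k$, a known finite class $\cH_k$ of inner products of embeddings into the unit ball of $\R^k$ contains $h_k^*$.
\end{enumerate}
They note that (S3) follows from the reverse coverage condition
\begin{equation}\label{eq:two}
D_\trn\le\tilde\kappa\sum_{i,j}\mu_i\otimes\nu_j ,
\end{equation}
which holds in standard block matrix completion. This condition also gives our assumptions.

\begin{proposition}\label{prop:reduce}
Conditions (S1)--(S4) and \eqref{eq:two} imply Assumptions~\ref{as:cov} and~\ref{as:dom} for $\cH=\cH_k$ and $h_\circ=h_k^*$. With $c_0=4\tilde\kappa\kappa_{\rm cov}$, one can take
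\[
\kappa=2c_0\kappa_{\rm trn},\quad c_\trn=16c_0\tilde\kappa\kappa_{\rm trn},\quad c_\tst=4\kappa_{\rm tst}\kappa_{\rm trn}^2,\quad\varepsilon_\circ\le(\kappa_{\rm apx}+c_0^2)\sum_{i>k}\sigma_i^2 .
\]
\end{proposition}

Under \eqref{eq:two} and $\sigma_i\lesssim i^{-(1+\alpha)}$, Theorem~\ref{thm:select} thus gives test risk of order $k^{-1-2\alpha}+\log(n|\cH_k|/\delta)/n$ for every $\alpha>0$, without anchor samples. Without \eqref{eq:two}, even infinite data do not suffice.

\begin{theorem}[impossibility without side information]\label{thm:imp}
There are two instances that satisfy (S1)--(S4) with $\kappa_{\rm trn}=6$, $\kappa_{\rm tst}=\kappa_{\rm cov}=1$, $\kappa_{\rm apx}=3$ and $\sigma_i=2^{-i-2}$. They have the same noiseless labeled training distribution, the same test input distribution and the same classes $\cH_k$, each of size at most four. Any possibly randomized learner given only these objects has $\E R_\tst\ge1/64$ on one of them.
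\end{theorem}

Both statements are proved in Appendix~\ref{app:imp}. Theorem~\ref{thm:imp} shows that under (S1)--(S4) alone, no choice of regularizer can remove the conditioning hypothesis from the single-stage theorem of \citet{sgz}.

\section{Conclusion}\label{sec:con}

A single stage of training can extrapolate to unseen combinations. For linear factorizations, weight decay achieves this once the depth exceeds $\log_2\kappa$ by a vanishing margin, and it fails below that depth. For general classes under two-sided coverage, labeled data alone give the optimal rate. Under one-sided coverage they may reveal nothing about the test labels.

Several questions remain. Our results concern global minimizers, and we do not show that gradient descent finds them. The tuning uses upper bounds on the shift constants and on the error level. We also do not know whether some single penalized objective attains the rate of Theorem~\ref{thm:select} for every class.

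\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We establish two claims and then derive the theorem and its corollary. The integrals used in Claim~\ref{claim:one} are computed in Section~\ref{app:tech}. The first claim is a form of the factorization lemma of \citet{douglas}.

\begin{claim}[operators associated with an anchored matrix]\label{claim:ops}
If $\sT$ is $\kappa$-anchored, there are matrices $J$ and $K$ such that
\[
J\sT=0,\quad JP^\perp=\kappa^{-1/2}P^\perp,\quad\|J\|\le1,\qquad
K\sT=\sT,\quad K=KP,\quad\|K\|^2\le\kappa .
\]
There are also $J',K'$ with the same properties for $\Theta^{*\top}$ and $Q$.
\end{claim}

\begin{proof}
For every vector $\xi$ we have $\|P^\perp\sT\xi\|^2\le(\kappa-1)\|P\sT\xi\|^2$. So $A(P\sT\xi)=P^\perp\sT\xi$ defines a linear map on the range of $P\sT$. Extend it by zero on the orthogonal complement. Then $A=P^\perp AP$ and $\|A\|^2\le\kappa-1$. Take $J=\kappa^{-1/2}(P^\perp-A)$ and $K=P+A$. The identities are immediate, and the norm bounds follow from $JJ^\top=(P^\perp+AA^\top)/\kappa$ and $K^\top K=P+A^\top A$. The transposed statement is proved in the same way.
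\end{proof}

Let $E=P^\perp EQ^\perp$ have singular value decomposition $\sum_i\theta_iu_iv_i^\top$ with all $\theta_i>0$. Define $w_i=J^\top u_i$ and $w_i'=J'^\top v_i$. These vectors have norm at most one. Since $u_j=P^\perp u_j$ and $v_j=Q^\perp v_j$,
\begin{equation}\label{eq:dual}
\Theta^{*\top}w_i=0,\qquad\sT w_i'=0,\qquad\langle w_i,u_j\rangle=\langle w_i',v_j\rangle=\kappa^{-1/2}\mathbf 1\{i=j\}.
\end{equation}

\begin{claim}[cost of changing the missing block]\label{claim:add}
If $L\ge4$, $\sT$ is $\kappa$-anchored and $E=P^\perp EQ^\perp$, then
$\|\sT+E\|_p^p\ge\|\sT\|_p^p+2\bar\gamma_L(\kappa)\|E\|_p^p$.
\end{claim}

\begin{proof}
By \eqref{eq:dual}, Claim~\ref{claim:one} applies with $\eta=0$ to $X=\sT+\sum_{j<i}\theta_ju_jv_j^\top$ and the increment $\theta_iu_iv_i^\top$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:var}, $\hT$ minimizes $\cL(\Theta)+\lambda\|\Theta\|_p^p$ over all matrices. Write $\hT=\sT+N+E$, where $N=\Pi(\hT-\sT)$ and $E=P^\perp(\hT-\sT)Q^\perp$, and decompose $E$ as above.

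Fix $i$ and let $X_i=\hT-\theta_iu_iv_i^\top$. Since $\Pi X_i=\Pi\hT$, the two matrices have the same finite loss. Optimality gives $\|\hT\|_p^p\le\|X_i\|_p^p$. By \eqref{eq:dual},
\[
X_i^\top w_i=N^\top w_i,\qquad X_iw_i'=Nw_i' .
\]
Apply Claim~\ref{claim:one} to $X_i$ with $\eta_i=\max\{\|N^\top w_i\|,\|Nw_i'\|\}$. This gives
\[
0\ge\|\hT\|_p^p-\|X_i\|_p^p\ge2\bar\gamma_L(\kappa)\theta_i^p-2\eta_i^p ,
\]
so $\theta_i^2\le\bar\gamma_L(\kappa)^{-L}\eta_i^2$. The $u_i$ are orthonormal, as are the $v_i$. Therefore
\[
\sum_i\eta_i^2\le\sum_i\|(JN)^\top u_i\|^2+\sum_i\|NJ'^\top v_i\|^2\le\|JN\|_F^2+\|NJ'^\top\|_F^2\le2\|N\|_F^2 .
\]
Thus $\|E\|_F^2\le2\bar\gamma_L(\kappa)^{-L}\|N\|_F^2$. Finally, $\|\hT-\sT\|_F^2=\|N\|_F^2+\|E\|_F^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Fix $r$. Let $\sT_r$ and $\hT_r$ be best rank-$r$ approximations of $\sT$ and $\hT$, and let $\hat\sigma_i=\sigma_i(\hT)$. Set
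\[
D=\|\hT-\sT\|_F,\quad t=\|\sT-\sT_r\|_F,\quad S=D+t,\quad\tau=32\cA\zeta,\quad U=\sum_{i>r}\hat\sigma_i^p .
\]
Comparing $\hT$ with $\sT_r$ and using Theorem~\ref{thm:main}, we get
\[
D^2/\cA\le\|\Pi(\hT-\sT)\|_F^2\le t^2+2\langle Z,\hT-\sT_r\rangle+\lambda\big(\|\sT_r\|_p^p-\|\hT\|_p^p\big).
\]
We have $\|\hT-\hT_r\|_F\le\|\hT-\sT_r\|_F\le S$, so $\|\hT_r-\sT_r\|_F\le2S$. Duality of the spectral and nuclear norms, together with $x\le\tau^{1-p}x^p+x^2/\tau$ for $x\ge0$, gives
\[
\langle Z,\hT-\sT_r\rangle\le\zeta\Big(2\sqrt{2r}\,S+\sum_{i>r}\hat\sigma_i\Big)\le\zeta\big(2\sqrt{2r}\,S+\tau^{1-p}U+S^2/\tau\big).
\]
Mirsky's inequality $\sum_i(\sigma_i(\sT)-\hat\sigma_i)^2\le D^2$ and the bound $x^p\le\tau^p+\tau^{p-2}x^2$ give
\[
\|\sT_r\|_p^p-\|\hT\|_p^p\le\sum_{i\le r}|\sigma_i(\sT)-\hat\sigma_i|^p-U\le r\tau^p+\tau^{p-2}S^2-U .
\]
As $\lambda=2\zeta\tau^{1-p}$, the terms in $U$ cancel. Hence
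\[
D^2/\cA\le t^2+4\sqrt{2r}\,\zeta S+4\zeta S^2/\tau+2\zeta\tau r\le t^2+S^2/(4\cA)+128\cA r\zeta^2 .
\]
Substitute $S^2\le2D^2+2t^2$ and rearrange, using $\cA\ge1$.
\end{proof}

\subsection{Technical Lemma}\label{app:tech}

\begin{lemma}\label{lem:int}
Let $L\ge4$, and let $d\omega(s)=\frac p\pi\sin(\frac{\pi p}2)\,s^{p-1}ds$ on $(0,\infty)$. For every $\sigma\ge0$,
\[
\int\log\Big(1+\frac{\sigma^2}{s^2}\Big)d\omega=\sigma^p,\qquad
\int\log_+\frac{\sigma^2}{s^2}\,d\omega=S_L\sigma^p,\qquad
\int2\arsinh\frac\sigma{2s}\,d\omega=G_L\sigma^p,
\]
where $S_L=\frac{\sin(\pi/L)}{\pi/L}\ge1-\frac2{L^2}$ and $G_L=\frac{\Gamma(1-2/L)}{\Gamma(1-1/L)^2}\le1+\frac4{L^2}$.
\end{lemma}

\begin{proof}
Substitute $t=\sigma/s$ and integrate by parts. The boundary terms vanish because $0<p<1$, and we get
\begin{align*}
\int_0^\infty\log(1+t^2)\,t^{-p-1}dt&=\frac2p\int_0^\infty\frac{t^{1-p}}{1+t^2}\,dt=\frac\pi{p\sin(\pi p/2)},\\
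\int_1^\infty2\log t\cdot t^{-p-1}dt&=\frac2{p^2},\\
\int_0^\infty2\arsinh(t/2)\,t^{-p-1}dt&=\frac1p\int_0^\infty\frac{t^{-p}\,dt}{\sqrt{1+t^2/4}}=\frac{2^{-p}\,\Gamma(\frac{1-p}2)\,\Gamma(\frac p2)}{p\sqrt\pi}.
\end{align*}
The three identities follow, the last by the reflection and duplication formulas.

The bound on $S_L$ follows from $\sin x\ge x-x^3/6$. The product formula for $\Gamma$ gives
\[
G_L=\prod_{j\ge1}\Big(1+\frac1{jL(jL-2)}\Big)\le\exp\Big(\frac{\pi^2}{3L^2}\Big).
\]
The exponent is at most $0.21$, and $e^x\le1+1.2x$ on $[0,0.21]$. This proves the bound on $G_L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $P=Q$ project onto the first two coordinates of $\R^3$, so that only the $(3,3)$ entry is missing. Choose $\varphi\in(0,\pi/2]$ with $\sin^2\varphi=1/\kappa$, and put
\[
m=(0,\sin\varphi,\cos\varphi)^\top,\qquad w=(0,-\cos\varphi,\sin\varphi)^\top,\qquad\sT=mm^\top .
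\]
Since $\|Pm\|^2=1/\kappa$, the matrix $\sT$ is $\kappa$-anchored. The matrix $\sT-\be_3\be_3^\top$ has two nonzero singular values, both equal to $\kappa^{-1/2}$.

\begin{proof}[Proof of (a)]
The matrix $\sT-\be_3\be_3^\top$ has zero loss, so
\[
\cL(\hT)+\lambda\|\hT\|_p^p\le2\lambda\kappa^{-1/L}\le\lambda .
\]
This bounds the loss. By \eqref{eq:schatten} it also gives $\|\hT\|_F\le(2\kappa^{-1/L})^{L/2}=\sqrt{2^L/\kappa}$, whereas $\|\sT\|_F=1$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $\gamma=\gamma_L(\kappa)\in(0,\frac12]$, and choose $\eta>0$ with $\eta^2=12\gamma^L<\frac14$. Define
\[
N=\eta(\be_1w^\top+w\be_1^\top)-\eta^2\be_1\be_1^\top,\qquad X_\theta=\sT+N-\theta\be_3\be_3^\top .
\]
Then $N=\Pi N$ and $\|N\|_F^2=2\eta^2+\eta^4\le36\gamma^L$. Let $\cL$ be zero on $\{X_\theta:\theta\in\R\}$ and infinite elsewhere. A minimizer exists because the penalty is continuous and coercive. It suffices to show that every minimizer has $|\theta|>\gamma/2$, since then the ratio of the two errors is at least $(\gamma^2/4)/(36\gamma^L)$.

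In the orthonormal basis $(\be_1,w,m)$,
\[
X_0=\begin{pmatrix}-\eta^2&\eta&0\\\eta&0&0\\0&0&1\end{pmatrix},\qquad
X_0^{-1}=\begin{pmatrix}0&1/\eta&0\\1/\eta&1&0\\0&0&1\end{pmatrix}.
\]
Thus $\|X_0\|=1$. As $\be_3$ is a unit vector in the span of $w$ and $m$, we have $\be_3^\top X_0^{-1}\be_3=1$. Hence $\det X_\theta=-\eta^2(1-\theta)$.

Suppose $|\theta|\le\gamma/2\le\frac14$. Then $1-\gamma/2\le\sigma_1(X_\theta)\le\frac54$, so $\sigma_2(X_\theta)\sigma_3(X_\theta)\ge\frac35\eta^2\ge4\gamma^L$. By the AM--GM inequality and $e^x\ge1+x$,
\[
\|X_\theta\|_p^p\ge(1-\gamma/2)^{2/L}+2\gamma\,4^{1/L}\ge1-\frac{4\gamma}{3L}+2\gamma\Big(1+\frac{\log4}L\Big)>1+2\gamma+\frac\gamma L .
\]

On the other hand, $X_1$ has rank at most two and $\|X_1\|_F^2=2/\kappa+\|N\|_F^2\le2/\kappa+4\eta^2$. Put $y=\kappa^{-1/L}=\frac12+\gamma$, so that $\gamma/y\le\frac12$. By \eqref{eq:schatten} and $L\ge7$,
\[
\|X_1\|_p^p\le2y(1+2\kappa\eta^2)^{1/L}\le2y+\frac{4y\kappa\eta^2}L=1+2\gamma+\frac{48\gamma}L\Big(\frac\gamma y\Big)^{L-1}\le1+2\gamma+\frac{3\gamma}{4L}.
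\]
So no $\theta$ with $|\theta|\le\gamma/2$ is a minimizer.
\end{proof}

\section{Proofs of Theorems~\ref{thm:erm} and~\ref{thm:select}}\label{app:general}

Let $P$ and $Q$ select the rows and columns of the grid that lie in $\sX_1$ and $\sY_1$. They appear only in the analysis. Both proofs take place on the following event.

\begin{claim}[reduction to an anchored matrix]\label{claim:event}
There is a universal constant $C_1\ge1$ such that, with probability at least $1-\delta$, there is a $2\kappa$-anchored matrix $M'$ with $\|M_{h_\circ}-M'\|_F^2\le C_1\varepsilon$ and, for all $h\in\cH$,
\begin{align}
\tfrac12R_\trn(h)&\le\hat\cL(h)-\hat\cL(h_\circ)+C_1\varepsilon,\label{eq:a}\\
\|\Pi(M_h-M')\|_F^2&\le C_1c_\trn\big(R_\trn(h)+\varepsilon\big),\label{eq:b}\\
R_\tst(h)&\le C_1c_\tst\big(\|M_h-M'\|_F^2+\varepsilon\big).\label{eq:c}
\end{align}
If $f_\circ,g_\circ$ take values in $\R^k$, then $\rank(M')\le k$.
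\end{claim}

\begin{proof}
Let $\ell=\log(n|\cH|/\delta)/n$ and $\rho=C_0\kappa\ell$, where $C_0$ is a large universal constant. Let $f'$ be the projection of $f_\circ$ onto the eigenvectors of $\E_\mu f_\circ f_\circ^\top$ with eigenvalue at least $\rho$, and define $g'$ likewise. Put $h'=\langle f',g'\rangle$ and $M'=M_{h'}$. The rank statement is clear.

For any embeddings $f,g$ we have $\E_{\mu\otimes\nu}\langle f,g\rangle^2\le\|\E_\mu ff^\top\|\cdot\E_\nu\|g\|^2$, and symmetrically. Applying this to both terms of $h_\circ-h'=\langle f_\circ-f',g_\circ\rangle+\langle f',g_\circ-g'\rangle$ gives
\begin{equation}\label{eq:trunc}
\E_{\mu\otimes\nu}(h_\circ-h')^2\le4\rho\lesssim\varepsilon,\qquad\text{and hence}\qquad\E_{\mu\otimes\nu}(h^*-h')^2\lesssim\varepsilon .
\end{equation}

\emph{Anchoring.} The matrix Chernoff inequality \citep{tropp} concerns a sum $Z$ of independent positive semidefinite $d\times d$ matrices of norm at most $r$. It states that for $t\in[0,1]$,
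\begin{align*}
\Pr[\lambda_{\min}(Z)\le(1-t)\lambda_{\min}(\E Z)]&\le d\,e^{-t^2\lambda_{\min}(\E Z)/(2r)},\\
\Pr[\lambda_{\max}(Z)\ge(1+t)\lambda_{\max}(\E Z)]&\le d\,e^{-t^2\lambda_{\max}(\E Z)/(3r)}.
\end{align*}
If $f'$ or $g'$ is zero, then $M'=0$ is anchored. Otherwise let $\bar f$ be the whitening of $f'$ under $\mu$. It has dimension at most $1/\rho\le n$, and it satisfies $\|\bar f\|^2\le1/\rho$ and $\E_\mu[\bar f\bar f^\top\mathbf 1_{\sX_1}]\succeq I/\kappa$. Take $t=\frac13$ and $r=1/(n\rho)$. Except with probability $2ne^{-n\rho/(27\kappa)}\le\delta/4$,
\[
\frac1n\sum_{i\le n}\bar f(x_i)\bar f(x_i)^\top\preceq\frac43I\preceq\frac{2\kappa}n\sum_{i\le n:\,x_i\in\sX_1}\bar f(x_i)\bar f(x_i)^\top .
\]
Every vector in the column space of $M'$ has the form $(\langle\xi,\bar f(x_i)\rangle)_{i\le n}$. So $M'^\top M'\preceq2\kappa M'^\top PM'$. The same argument for $g'$ gives the other inequality.

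\emph{Loss.} The variable $(h-z)^2-(h^*-z)^2$ is bounded by $4$ in absolute value, has mean $R_\trn(h)$, and has second moment at most $16R_\trn(h)$. By Bernstein's inequality and a union bound, except with probability $\delta/4$ all $h\in\cH$ satisfy
\[
|\hat\cL(h)-\hat\cL(h^*)-R_\trn(h)|\le\tfrac12R_\trn(h)+O(\ell).
\]
Applying this to $h$ and to $h_\circ$ yields \eqref{eq:a}.

\emph{Grid averages.} Fix $\psi:\sX\times\sY\to[0,4]$ and let $\bar\psi=n^{-2}\sum_{i,j}\psi(x_i,y_{n+j})$. This is the average of $n$ cyclic diagonals, each an average of $n$ independent terms drawn from $\mu\otimes\nu$. By Jensen's inequality, its moment generating function is at most that of one diagonal \citep{hoeffding}. So Bernstein's inequality applies. Except with probability $\delta/4$,
\[
|\bar\psi-\E_{\mu\otimes\nu}\psi|\le\tfrac12\E_{\mu\otimes\nu}\psi+O(\ell)
\]
holds for $\psi=(h-h')^2$ and $\psi=(h-h')^2\mathbf 1_\Omega$, for all $h\in\cH$. For these two choices, $\bar\psi$ equals $\|M_h-M'\|_F^2$ and $\|\Pi(M_h-M')\|_F^2$. Assumption~\ref{as:cov} gives
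\[
\E_{\mu\otimes\nu}[(h-h^*)^2\mathbf 1_\Omega]\le c_\trn R_\trn(h),\qquad R_\tst(h)\le c_\tst\E_{\mu\otimes\nu}(h-h^*)^2 .
\]
Together with \eqref{eq:trunc}, these imply \eqref{eq:b}, \eqref{eq:c} and the bound on $M_{h_\circ}-M'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Write $M_{\hat h}-M'=N+E$, with $N=\Pi(M_{\hat h}-M')$. Since $\Pi\Delta=P\Delta+P^\perp\Delta Q$ for every $\Delta$, the rank of $N$ is at most $4k$. Claim~\ref{claim:add} and \eqref{eq:schatten} give
\[
\|M_{\hat h}\|_p^p-\|M_{h_\circ}\|_p^p\ge2\bar\gamma\|E\|_p^p-\|N\|_p^p-\|M_{h_\circ}-M'\|_p^p .
\]
Put $T=R_\trn(\hat h)/\varepsilon$ and $\Lambda=(4k)^{1-1/L}(c_\trn\varepsilon)^{1/L}$, so that $\lambda=\varepsilon/\Lambda$. By \eqref{eq:schatten} and Claim~\ref{claim:event}, each of the last two terms is at most $\Lambda(C_1(T+1))^{1/L}\le\Lambda\sqrt{C_1(T+1)}$. Optimality of $\hat h$ and \eqref{eq:a} now give
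\[
\frac T2+\frac{2\bar\gamma}\Lambda\|E\|_p^p\le C_1+2\sqrt{C_1(T+1)} .
\]
Hence $T\lesssim1$ and $\|E\|_p^p\le C_2\Lambda/\bar\gamma$ for a universal $C_2$. It follows that $\|N\|_F^2\lesssim c_\trn\varepsilon$ and
\[
\|E\|_F^2\le\big(\|E\|_p^p\big)^L\le(C_2/\bar\gamma)^L(4k)^{L-1}c_\trn\varepsilon .
\]
Inequality \eqref{eq:c} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By \eqref{eq:a}, we have $h_\circ\in V$ and $R_\trn(h)\le4C_1\varepsilon$ for all $h\in V$. So there is $\beta\lesssim\sqrt{c_\trn\varepsilon}$ such that
\[
\|M_{h_\circ}-M'\|_F\le\beta,\qquad\|\Pi(M_h-M')\|_F\le\beta\quad\text{for all }h\in V .
\]

Apply Claim~\ref{claim:ops} to $M'$ and set $B^*=K'^\top$. Then $M'B^*=M'$, $B^*=QB^*$ and $\|B^*\|^2\le2\kappa$. For every $\tilde h\in V$,
\[
\|M_{\tilde h}B^*-M_{h_\circ}\|_F\le\|(M_{\tilde h}-M')QB^*\|_F+\beta\le3\sqrt\kappa\,\beta .
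\]
So the objective in \eqref{eq:select} is at most $3\sqrt\kappa\,\beta$ at $h_\circ$, and therefore also at $\hat h$.

Taking $\tilde h=h_\circ$, we obtain $B$ with $\|B\|^2\le2\kappa$ and $\|M_{h_\circ}B-M_{\hat h}\|_F\le3\sqrt\kappa\,\beta$. Thus $\|M'B-M_{\hat h}\|_F\le5\sqrt\kappa\,\beta$. Since $M'$ is $2\kappa$-anchored,
\begin{align*}
\|M'(B-I)\|_F&\le\sqrt{2\kappa}\,\|PM'(B-I)\|_F\\
&\le\sqrt{2\kappa}\,\big(\|M'B-M_{\hat h}\|_F+\|P(M_{\hat h}-M')\|_F\big)\le9\kappa\beta .
\end{align*}
Hence $\|M_{\hat h}-M'\|_F\le14\kappa\beta$, and \eqref{eq:c} gives the result.
\end{proof}

\section{Proofs for Section~\ref{sec:imp}}\label{app:imp}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Taking marginals in (S1) and \eqref{eq:two} gives $\mu_i\le\kappa_{\rm trn}\mu$ and $\mu\le2\tilde\kappa(\mu_1+\mu_2)$, and likewise for $\nu$. The first bound gives $c_\tst$. The second gives $\E_\mu f^*f^{*\top}\preceq c_0\Sigma$ and $\E_\nu g^*g^{*\top}\preceq c_0\Sigma$. Hence $\E_{\mu\otimes\nu}(h^*-h_k^*)^2\le c_0^2\sum_{i>k}\sigma_i^2$, which with (S3) bounds $\varepsilon_\circ$.

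Let $\sX_1=\{d\mu_1/d\mu\ge1/(2c_0)\}$ and define $\sY_1$ likewise. Then
\[
\E_\mu f^*f^{*\top}\preceq c_0\E_{\mu_1}f^*f^{*\top}\preceq c_0\kappa_{\rm trn}\E_\mu[f^*f^{*\top}\mathbf 1_{\sX_1}]+\tfrac12\E_\mu f^*f^{*\top}.
\]
So $f^*$ satisfies dominance with the stated $\kappa$, and by symmetry so does $g^*$. Moreover,
\[
\mu|_{\sX_1}\otimes\nu\le4c_0\tilde\kappa\,\mu_1\otimes(\nu_1+\nu_2)\le8c_0\tilde\kappa\kappa_{\rm trn}D_\trn .
\]
Adding the symmetric bound gives $c_\trn$.

It remains to find a bounded factorization of $h_k^*$ that satisfies dominance. Start from the factorization $(f,g)$ in (S4). Let $f_\circ$ be the projection of $f$ onto the span of $g(\sY)$, and let $g_\circ$ be the projection of $g$ onto the span of $f_\circ(\sX)$. Inner products are unchanged, norms do not increase, and the two new embeddings span the same subspace. Every linear functional of $f_\circ$ is therefore a finite combination of the functions $h_k^*(\cdot,y)$, and so is a linear functional of $f^*$. Thus $f_\circ$ inherits dominance from $f^*$. The same holds for $g_\circ$.
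\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Let $\sX=\sY=\big(\{\pm1\}\times\{\pm1\}^{\mathbb N}\big)\cup\{\star\}$. To draw a training example, draw a uniform sign $a$ and independent uniform sign sequences $\xi,\zeta$. Then return one of the following three triples $(x,y,z)$, chosen uniformly:
\[
\Big((a,\xi),\,(a,\zeta),\,\sum_i\sigma_i\xi_i\zeta_i\Big),\qquad
\big(\star,\,(a,\zeta),\,\sigma_1\zeta_1\big),\qquad
\big((a,\xi),\,\star,\,a\sigma_1\xi_1\big).
\]
The test input is always $(\star,\star)$.

In instance $b\in\{\pm1\}$, let $\mu_1=\nu_1$ be the law of $(b,\xi)$, and let $\mu_2=\nu_2$ be the point mass at $\star$. Define embeddings in $\ell_2$ by
\begin{align*}
f^*(\star)&=\sqrt{\sigma_1}\,\be_1,\qquad g^*(\star)=b\sqrt{\sigma_1}\,\be_1,\qquad f^*(b,\xi)=g^*(b,\xi)=(\sqrt{\sigma_i}\,\xi_i)_{i\ge1},\\
f^*(-b,\xi)&=\big(-\sqrt{\sigma_1}\,\xi_1,\ \sqrt{2\sigma_1}\,\xi_1,\ \sqrt{\sigma_2}\,\xi_2,\ \sqrt{\sigma_3}\,\xi_3,\dots\big),\\
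g^*(-b,\zeta)&=\big(\sqrt{\sigma_1}\,\zeta_1,\ \sqrt{2\sigma_1}\,\zeta_1,\ \sqrt{\sigma_2}\,\zeta_2,\ \sqrt{\sigma_3}\,\zeta_3,\dots\big).
\end{align*}
All squared norms are at most $\frac12$. Taking inner products reproduces the three labels above, both for $a=b$ and for $a=-b$. The two instances therefore have the same labeled training distribution.

Each of the three required blocks has training probability $\frac16$, which gives (S1). We have $\Sigma=\mathrm{diag}(\sigma_i)\succeq\sigma_1\be_1\be_1^\top$, which gives (S2).

For (S3), write $t_k=\sum_{i>k}\sigma_i^2$, so that $t_{k-1}=4t_k$ and $\sigma_1^2=3t_1$. Truncation to $k\ge1$ coordinates causes no error on pairs that contain $\star$. On the first type of triple, the mean squared error is $t_k$ when $a=b$. When $a=-b$, it is $t_{k-1}=4t_k$ for $k\ge2$ and $4\sigma_1^2+t_1=13t_1$ for $k=1$. So $R_\trn(h_k^*)\le\frac{14}6t_k\le3t_k$.

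For (S4), let $\cH_k$ consist of the inner products of the two truncated versions of $f^*$ with the two truncated versions of $g^*$.

Finally, $h^*(\star,\star)=b\sigma_1=b/8$. The learner's prediction $\hat z$ has the same law in both instances, and $\frac12\sum_{b}\E(\hat z-b/8)^2\ge1/64$.
\end{proof}

\end{document}
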